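\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Differentially Private Training\\ with Gradient Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training under differential privacy (DP) needs less memory when sample gradients are compressed before they are clipped. DP-GRAPE \citep{grape} does this with Gaussian matrices, and its main theorem bounds the expected squared gradient norm by $\tilde{O}(\sqrt{d\log(1/\delta)}/(n\eps))$. The existing proof conditions every step on the absence of clipping and then corrects for that conditioning. We give a proof in three short steps: (1) an unclipped copy of the algorithm is ordinary unbiased SGD, (2) the copy rarely crosses the clipping threshold, and (3) until it does, the two runs coincide. The argument needs one elementary lemma on Gaussian matrices. It recovers the published convergence bound with its constants, removes the assumption that the loss is bounded along the trajectory, and divides the logarithmic factor by the projection dimension. We also prove the accompanying privacy guarantee, and show by example where its published statement needs correction.
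\end{abstract}

\section{Introduction}

Private optimizers such as DP-SGD \citep{abadi} clip the gradient of each sample separately, and holding these gradients in memory is expensive. DP-GRAPE \citep{grape} multiplies the gradient of each layer by a Gaussian matrix with $r$ columns, clips and perturbs the result, and maps it back to parameter space. On smooth non-convex problems it matches, up to a logarithm, the rate of private gradient descent \citep{wang}.

The obstacle in proving this is that a Gaussian projection can be arbitrarily long. No threshold rules out clipping, and clipping biases the update. \citet{grape}, following the analysis of DPZero \citep{dpzero}, take expectations conditioned on an event that excludes clipping in the current step. Under this conditioning the projection is no longer Gaussian. Each term of the descent inequality must therefore be repaired, which takes three lemmas on conditional and truncated moments. The event also changes from step to step, so the inequalities do not telescope until a second correction is made. That correction requires a bound on the loss at every iterate.

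We apply the descent inequality only to an unclipped copy of the algorithm, where neither correction arises. Clipping is paid for once, in the last line of the proof. Our contributions are as follows.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the convergence bound of \citet[Theorems 4.1 and D.10]{grape} from first principles in about a page, with their constants, iteration count and range of batch sizes.
\item The same proof gives more. It uses only the initial loss gap, divides the logarithm by $r$, and covers projections of gradient matrices as well as the flattened layers treated in the original proof.
\item We prove privacy at the published noise level for full batches, removal of a sample, and the range $\eps\le2\log(2/\delta)$ of their Theorem 4.1. For replacement of a sample, and for mini-batches, we multiply the noise by an explicit constant. The unrestricted privacy claim is false (Remark~\ref{rem:privacy}).
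\end{itemize}

\medskip
The closest earlier argument is that of \citet[Section 2.2]{brown}. They study private gradient descent for linear regression, observe that conditioning on no clipping distorts the law of the iterates, and couple the clipped and unclipped runs instead. We take the coupling from them; it is also the ``identical until bad'' argument of cryptography \citep{bellare}. Treating the projection as public and choosing a logarithmic threshold are ideas of \citet{dpzero} that \citet{grape} also use. The descent calculation is the standard one \citep{ghadimi,nesterov}. What we add is the observation that the coupling replaces the whole conditional analysis, because the quantity to be estimated, unlike the loss, is bounded.

Several later works study clipping along random directions. \citet{chien} follow the conditional analysis of DPZero. \citet{bao} and \citet{ying} reduce the clipping error by aggregating several directions, an effect that appears here as the factor $1/r$. \citet{gollapudi} compute the mean of the clipped estimator for one direction. We know of no other proof of the DP-GRAPE theorem.

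\section{Background}

\paragraph{Notations \& Definitions}
For a dataset $X=(\xi_1,\dots,\xi_n)$, the objective is $F(w)=\frac1n\sum_{i=1}^n f(w;\xi_i)$. The vector $w\in\R^d$ stacks the columns of $L$ weight matrices of shapes $m_\ell\times n_\ell$, so $d=\sum_\ell m_\ell n_\ell$. Norms are Euclidean, logarithms are natural, $\Phi$ is the standard normal distribution function, and $\clip(x,C)=x\min\{1,C/\norm{x}\}$. For $\eps>0$, $\delta\in(0,1)$ and a projection dimension $r\ge1$, we write
\[
b=\log(1/\delta),\qquad \alpha=\frac{\sqrt{2db}}{n\eps},\qquad \kappa=\frac{\max_\ell m_\ell+r+1}{r}.
\]
Here $\alpha$ is the target rate, and $\kappa$ bounds the factor by which projection inflates second moments.

\paragraph{Differential Privacy}
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Prob(\mathcal A(X)\in O)\le e^\eps\,\Prob(\mathcal A(X')\in O)+\delta$ for all events $O$ and all neighbors $X,X'$. Under \emph{replacement}, neighbors differ in one record. Under \emph{removal}, one of the two differing records is a null record with zero gradient, so $n$ stays fixed. We treat both, since \citet{grape} describe DP by removal and compute sensitivity by replacement.

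We use two standard accounting results, for privacy only. A \emph{Gaussian query} releases $h(X)+\cN(0,\sigma^2I)$, and it has sensitivity $\Delta$ if $\norm{h(X)-h(X')}\le\Delta$ for all neighbors.

\begin{theorem}[\citealp{dong}]\label{th:gdp}
The answers to $t$ adaptively chosen Gaussian queries of sensitivity $\Delta$ are $\bigl(\eps,\Phi(\mu/2-\eps/\mu)\bigr)$-DP for every $\eps>0$, where $\mu=\sqrt t\,\Delta/\sigma$.
\end{theorem}

\begin{theorem}[\citealp{mironov,bun}]\label{th:rdp}
Let $a>1$ and $\rho=\Delta^2/(2\sigma^2)$. Under replacement, the R\'enyi divergence of order $a$ between the answers to a Gaussian query on neighbors is at most $\rho a$. If the query is applied to a uniformly random subset of $qn$ records, with $q,\rho\le0.1$ and $a<\log(1/q)/(4\rho)$, it is at most $13q^2\rho a$. Such bounds add under adaptive composition, and a total of $\gamma$ implies $(\gamma+b/(a-1),\delta)$-DP.
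\end{theorem}

\section{Methodology}

\subsection{DP-GRAPE}
Draw independent matrices $P_{(\ell)}\in\R^{m_\ell\times r}$ with i.i.d.\ $\cN(0,1/r)$ entries. A \emph{random projection} is the block-diagonal matrix $P$ with $n_\ell$ copies of $P_{(\ell)}$ for each $\ell$. Applying $P^\top$ to a gradient thus multiplies each column of layer $\ell$ by $P_{(\ell)}^\top$. Algorithm~\ref{algo} is DP-GRAPE with the SGD update and, as in the original analysis, a fresh projection at each step. The ``generalized version'' analyzed by \citet{grape} is the case $n_\ell=1$, in which each block of coordinates is a single column. Their noise level is $s=1$.

\begin{algorithm}[h]
\caption{DP-GRAPE with SGD updates}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Data $X$, start $w_0$, steps $T$, batch size $B\le n$, step size $\eta$, threshold $C$, noise factor $s\ge1$
\STATE $\sigma\gets s\cdot 2C\sqrt{Tb}/(n\eps)$
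\FOR{$t=0,\dots,T-1$}
\STATE Draw, independently, a uniform $B$-subset $S_t\subseteq[n]$, a random projection $P_t$, and $z_t\sim\cN(0,\sigma^2I)$
\STATE $\tilde R_t\gets\frac1B\sum_{i\in S_t}\clip\bigl(P_t^\top\nabla f(w_t;\xi_i),C\bigr)+z_t$
\STATE $w_{t+1}\gets w_t-\eta P_t\tilde R_t$
\ENDFOR
\STATE Return $w_\tau$, with $\tau$ independent and uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{The Unclipped Run}
With the same $S_t$, $P_t$ and $z_t$, define $v_0=w_0$ and
\begin{equation}\label{eq:unclipped}
v_{t+1}=v_t-\eta y_t,\qquad y_t=P_tP_t^\top g_t+P_tz_t,\qquad g_t=\frac1B\sum_{i\in S_t}\nabla f(v_t;\xi_i).
\end{equation}
This is Algorithm~\ref{algo} with the clipping deleted and the noise kept. It appears only in the analysis.

\section{Analyzing the Privacy-Utility Tradeoff}

\begin{theorem}[Informal]\label{th:informal}
Suppose that the sample losses are Lipschitz, that $F$ is smooth and bounded below, and that $r\le d-1$. Let $\delta\in(0,1)$ and $0<\eps\le2\log(2/\delta)$. Take $s=1$ under removal and $s=2$ under replacement. There are $\eta,B,C$ for which Algorithm~\ref{algo}, run for $T=\bigl\lceil 2\sqrt{2d}\,n\eps/(r\sqrt{\log(1/\delta)})\bigr\rceil$ steps, is $(\eps,\delta)$-DP and satisfies
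\[
\E\norm{\nabla F(w_\tau)}^2=\tilde O\left(\frac{\sqrt{d\log(1/\delta)}}{n\eps}\right).
\]
\end{theorem}

Appendix~\ref{app:proof} states and proves the precise version, Theorem~\ref{th:formal}, and checks that it implies the explicit inequality of \citet{grape} for both values of $s$.

\begin{remark}
The hidden factor is $1+\frac1r\log(TB/\alpha)$. Once $r\ge\log(TB/\alpha)$, projection costs only a constant factor relative to private gradient descent. Moreover, any $T\ge2\kappa/\alpha$ suffices. For matrix projections, $\kappa$ depends on the largest number of rows in a layer, which can be far smaller than $d$.
\end{remark}

\begin{remark}\label{rem:privacy}
Theorem D.10 of \citet{grape} asserts privacy with $s=1$ for all $\eps>0$, and its proof uses replacement. We do not prove that assertion, because it is false. Appendix~\ref{app:noise} shows that no fixed $s$ works for all $\eps$, and that $s=1$ fails under replacement even for $\eps=1$. To handle $\eps>2\log(2/\delta)$, one can apply our theorem with the smaller value $2e^{-\eps/2}$ in place of $\delta$.
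\end{remark}

\begin{remark}
The original theorem asks for some choice of $\eta,B,C$, and $B=n$ is such a choice. Our utility bound also holds, with the published noise and constants, for every smaller batch size that the original proof allows. For these batches we prove privacy when $\delta\le1/2$, under that proof's own condition $\eps\le2B^2T/n^2$, with the unoptimized factor $s=25$. This preserves the rate but enlarges its constant.
\end{remark}

\section{Conclusion}
The convergence of DP-GRAPE follows from the usual analysis of unbiased SGD and a union bound. The proof uses only the first two moments of $PP^\top$ and a tail bound on $\norm{P^\top g}$, so it applies to any projection for which these are available. Like the original analysis, it does not treat Adam updates or projections that are reused over several steps.

\appendix

\section{Privacy and Convergence Analysis}\label{app:proof}

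The utility bound uses the following assumptions. Privacy uses none of them.

\begin{assumption}[Lipschitz Losses]\label{as:lip}
Each $f(\cdot;\xi_i)$ is differentiable, with gradients of norm at most $\Gamma$.
\end{assumption}

\begin{assumption}[Smooth Objective]\label{as:smooth}
The map $\nabla F$ is $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}[Initial Gap]\label{as:gap}
$F(w_0)-\inf F\le D$.
\end{assumption}

\citet{grape} require the last inequality at every iterate. Our only lemma collects two standard Gaussian calculations. The second is the chi-square bound behind the Johnson--Lindenstrauss lemma \citep{dasgupta}, combined with Jensen's inequality.

\begin{lemma}\label{lem:gauss}
A random projection $P$ satisfies:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[PP^\top]=I$ and $\E[(PP^\top)^2]\preceq\kappa I$;
\item $\Prob\bigl(\norm{P^\top g}^2>(2+3u/r)\norm{g}^2\bigr)\le e^{-u}$ for every fixed $g\in\R^d$ and $u\ge0$.
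\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $PP^\top$ is block diagonal. Each block is $\sum_{i=1}^rp_ip_i^\top$ with independent $p_i\sim\cN(0,I_{m_\ell}/r)$, and has mean $I$. In $\E[\norm{p_i}^2p_ip_i^\top]$, the off-diagonal entries vanish by symmetry and the diagonal entries equal $(3+m_\ell-1)/r^2$. The square of the block therefore has mean
\[
\frac{r(m_\ell+2)+r(r-1)}{r^2}\,I\preceq\kappa I.
\]

(b) Assume $g\ne0$. A nonzero column $c$ of layer $\ell$ of $g$ contributes $\norm{P_{(\ell)}^\top c}^2\sim\norm{c}^2\chi_r^2/r$ to $\norm{P^\top g}^2$. Hence $V=r\norm{P^\top g}^2/\norm{g}^2$ is a convex combination of possibly dependent $\chi_r^2$ variables. Jensen's inequality gives $\E e^{V/3}\le\E e^{\chi_r^2/3}=3^{r/2}\le e^{2r/3}$, and Markov's inequality gives $\Prob(V>2r+3u)\le e^{-u}$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{th:informal}]\label{th:formal}
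Let $\eps>0$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose $\eps\le2\log(2/\delta)$. For $B=n$, Algorithm~\ref{algo} is $(\eps,\delta)$-DP under removal if $s=1$, and under replacement if $s=2$. For any $B$ with $\eps\le2B^2T/n^2$, it is $(\eps,\delta)$-DP under both if $\delta\le1/2$ and $s=25$.
\item Suppose that Assumptions~\ref{as:lip}--\ref{as:gap} hold and $\alpha\le1$. Take any $s\ge1$, $T\ge2\kappa/\alpha$ and $B\ge\min\{n,1/(2\alpha)\}$, and set
\[
\eta=\frac1{s\lambda\alpha T},\qquad u=\log\frac{TB}{\alpha},\qquad C^2=\Bigl(2+\frac{3u}{r}\Bigr)\Gamma^2.
\]
Then
\begin{equation}\label{eq:main}
\E\norm{\nabla F(w_\tau)}^2\le s\alpha\Bigl(2\lambda D+\Bigl(5+\frac{4u}{r}\Bigr)\Gamma^2\Bigr).
\end{equation}
If $\alpha>1$, then $\norm{\nabla F(w_\tau)}^2\le\Gamma^2\le\alpha\Gamma^2$ for all parameter choices.
\end{enumerate}
\end{theorem}

\begin{proof}
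\textbf{Privacy Guarantee.}
Fix $\tau$ and the projections, which do not depend on the data. The output is then a function of the adaptive Gaussian queries $\tilde R_0,\dots,\tilde R_{\tau-1}$.

\emph{Full batches.} In both cases the sensitivity is $sC/n$, so Theorem~\ref{th:gdp} applies with $\mu^2=\eps^2\tau/(4bT)$. If $\eps\le8b$, then $\eps/\mu-\mu/2\ge x:=2\sqrt b-\eps/(4\sqrt b)\ge0$. Since $\eps\le2b+2\log2$,
\[
\Phi(-x)\le\tfrac12e^{-x^2/2}\le\tfrac12e^{-2b+\eps/2}\le e^{-b}=\delta.
\]
The case $8b<\eps\le2b+2\log 2$ occurs only for $\delta>3/4$, and it forces $\eps<2$. With probability at least $8b/\eps\ge2b$ we have $\tau\le8bT/\eps$. For such $\tau$ we have $\mu^2\le2\eps$, so the output is $(\eps,\frac12)$-DP. Averaging over $\tau$ gives an additive term of at most $1-b\le\delta$.

\emph{Mini-batches.} It suffices to treat replacement. Let $q=B/n$, and note that $\delta\le1/2$ gives $\eps\le4b$. The sensitivity on a given batch is $2C/B$, so in Theorem~\ref{th:rdp} we take
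\[
\rho=\frac{\eps^2}{2s^2q^2Tb}\le\frac{\eps}{625\,b}<0.1,\qquad a=1+\frac{2b}{\eps}\le\frac{6b}{\eps}<\frac1{2\rho}.
\]
One step has divergence at most $100q^2\rho a$: use the subsampled bound if $q\le0.1$, and otherwise reveal $S_t$ and use $\rho a$. The total is at most $50\eps^2a/(625b)\le\eps/2$, and $b/(a-1)=\eps/2$.

\medskip\noindent
\textbf{Utility Guarantee.}
\emph{Step 1: the unclipped run converges.} Let $\E_t$ denote expectation given $v_t$, and let $h=\nabla F(v_t)=\E_tg_t$. The vectors $a_i=\nabla f(v_t;\xi_i)-h$ sum to zero, so $\sum_{i\ne j}\langle a_i,a_j\rangle\le0$. Expanding the square gives $\E_t\norm{g_t-h}^2\le\frac1{Bn}\sum_i\norm{a_i}^2\le\Gamma^2/B$. This variance is zero when $B=n$, so it is at most $2\alpha\Gamma^2$ for every allowed $B$.

Given $v_t$, the variables $g_t,P_t,z_t$ in \eqref{eq:unclipped} are independent. By Lemma~\ref{lem:gauss}(a),
\[
\E_ty_t=h,\qquad \E_t\norm{y_t}^2\le\kappa\bigl(\norm{h}^2+2\alpha\Gamma^2\bigr)+d\sigma^2.
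\]
Our parameters satisfy $\lambda\eta\kappa\le\frac12$ and $\lambda\eta d\sigma^2=2s\alpha C^2$. Smoothness therefore yields
\[
\E_tF(v_{t+1})\le F(v_t)-\eta\norm{h}^2+\frac{\lambda\eta^2}2\E_t\norm{y_t}^2
\le F(v_t)-\frac{3\eta}4\norm{h}^2+\eta\alpha\Bigl(sC^2+\frac{\Gamma^2}2\Bigr).
\]
Take expectations, sum over $t<T$, and use $1/(\eta T)=s\lambda\alpha$ to get
\begin{equation}\label{eq:sgd}
\E\norm{\nabla F(v_\tau)}^2\le\frac{4\alpha}3\Bigl(s\lambda D+sC^2+\frac{\Gamma^2}2\Bigr).
\end{equation}

\emph{Step 2: it rarely crosses the threshold.} Let $\mathcal E$ be the event that $\norm{P_t^\top\nabla f(v_t;\xi_i)}>C$ for some $t<T$ and some $i\in S_t$. Since $P_t$ is independent of $(v_t,S_t)$, Lemma~\ref{lem:gauss}(b) and a union bound give $\Prob(\mathcal E)\le TBe^{-u}=\alpha$.

\emph{Step 3: the two runs agree outside $\mathcal E$.} If $\mathcal E$ does not occur and $w_t=v_t$, then step $t$ clips nothing, so $w_{t+1}=v_{t+1}$. By induction $w_\tau=v_\tau$ outside $\mathcal E$. As $\norm{\nabla F}\le\Gamma$ everywhere, every outcome satisfies
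\[
\norm{\nabla F(w_\tau)}^2\le\norm{\nabla F(v_\tau)}^2+\Gamma^2\mathbf 1_{\mathcal E}.
\]
By \eqref{eq:sgd}, Step 2 and $s\ge1$, the expectation is at most $s\alpha\bigl(\frac43\lambda D+(\frac{13}3+\frac{4u}r)\Gamma^2\bigr)$, which proves \eqref{eq:main}.
\end{proof}

\paragraph{Recovering the Published Bound}
In our notation, Theorem D.10 of \citet{grape} assumes $r\le d-1$ and states that
\begin{equation}\label{eq:published}
\E\norm{\nabla F(w_\tau)}^2\le4\alpha\bigl(\lambda D+(2+\mathcal M+2\Lambda)\Gamma^2\bigr),\qquad
\Lambda=\log\Bigl(\Bigl(10+\frac{64dD\lambda}{r\Gamma^2}\Bigr)\frac{nd}{\alpha^2}\Bigr),
\end{equation}
where $\mathcal M$ is a positive term that is defined when $\Lambda\ge0$. Their iteration count is $4d/(r\alpha)$, and their batch sizes satisfy $B\ge1/(2\alpha)$.

If $\alpha>1$, the right side exceeds $\Gamma^2$ and there is nothing to prove. Otherwise take $T=\lceil4d/(r\alpha)\rceil$, which is allowed because $\kappa\le2d/r$. Then $TB/\alpha\le5nd/\alpha^2$, so $u\le\Lambda-\log2$. For $s\le2$, the right side of \eqref{eq:main} is at most
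\[
\alpha\bigl(4\lambda D+(10+8u)\Gamma^2\bigr)\le4\alpha\bigl(\lambda D+(2+2\Lambda)\Gamma^2\bigr).
\]
Thus \eqref{eq:published} holds without $\mathcal M$, even with the doubled noise used under replacement.

\section{Limits of the Published Noise Level}\label{app:noise}

This appendix justifies Remark~\ref{rem:privacy} and is not used above. Take $d$ layers of shape $1\times1$, with $r=d-1$, $B=n$, $C=1$, $\eta=n$ and $w_0=0$. Let $f(w;\xi)=\xi\,w[1]$, and consider the datasets $(x,0,\dots,0)$ for $x\in\{-1,0,1\}$. If $p\in\R^{1\times r}$ is the current projection of the first layer, one step adds
\[
x\min\{\norm p,\norm p^2\}+\nu\norm p\,\cN(0,1),\qquad \nu=n\sigma=2s\sqrt{Tb}/\eps,
\]
to $-w_t[1]$. As $d\to\infty$, $\norm p\to1$ in probability. So $-w_\tau[1]$ converges in law to $Y_x=\tau x+\nu\sqrt\tau Z$, with $Z\sim\cN(0,1)$ independent of $\tau$. Privacy for every $d$ would imply
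\begin{equation}\label{eq:test}
\Prob(Y_1>y)\le e^\eps\,\Prob(Y_x>y)+\delta\qquad\text{for all }y>0,
\end{equation}
with $x=0$ under removal, and also with $x=-1$ under replacement.

\paragraph{Large $\eps$}
Fix $s$ and $\delta<1/4$, and take $T=2$, $x=0$ and $y=1$. The left side of \eqref{eq:test} is $1/4$. The right side is at most $\exp(\eps-\eps^2/(16s^2b))+\delta$, which is less than $1/4$ for large $\eps$.

\paragraph{Replacement with $s=1$}
Take $\eps=1$, $T=4$, $x=-1$ and $y=0.6\nu^2$, where now $\nu^2=16b$. At any point $y'>y$, the ratio of the densities of $Y_1$ and $Y_{-1}$ is $e^{2y'/\nu^2}\ge e^{1.2}$. Using this in \eqref{eq:test}, and then keeping only $\tau=3$, gives
\[
\delta\ge(1-e^{-0.2})\,\Prob(Y_1>y)\ge\frac{1-e^{-0.2}}4\,\Phi\Bigl(-\frac{0.6\nu}{\sqrt3}\Bigr)=\delta^{0.96+o(1)}\qquad(\delta\to0),
\]
which is false for small $\delta$.

In both examples, smoothly flattening the loss outside a large interval changes the probabilities arbitrarily little. The failures therefore persist under Assumptions~\ref{as:lip}--\ref{as:gap}.

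\end{document}
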